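# Flat Minima Extrapolate: Exact Out-of-Distribution Generalization via Sharpness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flat minima are observed to transfer better to unseen domains. Existing sharpness-based guarantees, however, pay for the distance between source and target, and they are empty when the two are far apart. We show that this distance can be removed. As in Zou et al. (2024), sharpness is the squared norm of the last layer times the trace of its Hessian. Let the labels come from a two-layer ReLU teacher with arbitrary signs, biases and directions. Let the source be a mixture of log-concave domains, with each kink of the teacher crossing at least one of them. We prove that, after polynomially many samples, every flattest interpolating two-layer residual network, however wide, equals the teacher on all of $\mathbb R^d$. Its risk is therefore zero under every covariate shift. For a single domain, the crossing condition is necessary for any learner, and the sample size is independent of the conditioning of the source, which is false for minimum-norm interpolation. For arbitrary networks, we bound the target risk by the training error and the excess sharpness, with no divergence term.

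## 1 Introduction

A model trained on a source domain is often used on a target domain that it has never seen. The usual guarantees for this Out-of-Distribution (OOD) problem add an in-distribution error to a distance between the domains (Ben-David et al., 2010). Experiments suggest that the flatness of the learned minimum also matters (Cha et al., 2021). Zou et al. (2024) brought flatness into such a bound by partitioning the sample space and using sharpness to control the variation of the loss inside each cell. Once the target leaves the cells occupied by the source, their distance term is maximal, however flat the minimum is.

This leaves open whether flatness can select a model that is correct where there are no data. There is reason for doubt. Sharpness is computed on the training set and is not a norm on the weights. A unit that fires on one training point can be arbitrarily steep beyond that point at no extra cost. For the trace of the full Hessian, flattest networks can even memorize (Wen et al., 2023).

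We prove that the sharpness used by Zou et al. does select the correct model when the hidden layer is trained. Our contributions are as follows.

- **Exact extrapolation.** Every flattest interpolator equals the teacher everywhere (Theorem 3.1). The teacher may have more units than input dimensions. The source may have bounded support, and different units may be visible in different domains. For one log-concave domain, flat minima extrapolate whenever the labels determine the teacher (Corollary 3.2).
- **An OOD bound with no distance term.** For every network, the target risk is controlled by the training error and the sharpness in excess of the minimum (Theorem 3.3). The target enters only through its second moment. The bound also covers label noise (Corollary 3.4).
- **Scope.** We extend the results to networks without a shortcut, under a condition on the teacher (Theorem 3.5). Two cases show that the weight norm cannot replace sharpness, and that the linear dependence on excess sharpness is optimal.

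## 2 Preliminary

**Notations.** For $x\in\mathbb R^d$ let $\tilde x=(x,1)$. For $u\in\mathbb R^{d+1}$ let $\phi_u(x)=\max(u\cdot\tilde x,0)$. The norm $\|\cdot\|$ is Euclidean; for an affine function it is the norm of the coefficient vector. Given training inputs $x_1,\dots,x_n$, put
$$\langle f,g\rangle=\frac1n\sum_{l=1}^n f(x_l)g(x_l),\qquad \|f\|_n^2=\langle f,f\rangle .$$
We write $\Pi f$ for the least-squares affine fit to $f$ on these inputs. The letters $c,C,C_0,\dots$ denote positive absolute constants.

### 2.1 Problem formulation

The *teacher* is
$$f^*=\sum_{j=1}^k c_j\phi_{\theta_j}+\ell^*,\qquad k\ge1,\quad c_j\ne0,\quad \theta_j=(a_j,b_j),\quad a_j\ne0,$$
with $\ell^*$ affine. Put $z_j(x)=\theta_j\cdot\tilde x$. We call the hyperplanes $\{z_j=0\}$ the *kinks*, and assume they are distinct.

The training set $S$ consists of $n$ independent inputs from the source $\mathcal D_S$, labelled by $f^*$. A target is any input distribution $\mathcal D_T$, labelled by the same function. The risks are
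$$\widehat{\mathcal L}_S(f)=\tfrac12\|f-f^*\|_n^2,\qquad \mathcal L_T(f)=\tfrac12\,\mathbb E_{\mathcal D_T}(f-f^*)^2 .$$

For comparison, take a loss bounded by $M$ and a model that is $(K,\epsilon(S))$-robust in the sense of Xu and Mannor (2012). Theorem 3.1 of Zou et al. (2024) has the form
$$\mathcal L_T\le\widehat{\mathcal L}_S+M\,d_{(\epsilon,K)}+2\epsilon(S)+O\Big(M\sqrt{(K+\log(1/\delta))/n}\Big).\tag{1}$$
Here $d_{(\epsilon,K)}$ is the $\ell_1$ distance between the source and target cell frequencies. It equals $2$ when the domains occupy different cells.

### 2.2 Sharpness

A *residual network* of width $m$ is one ReLU layer with an affine shortcut, followed by a linear head:
$$f=\sum_{i=1}^m w_ig_i,\qquad g_i=\phi_{u_i}+\ell_i,\quad \ell_i\text{ affine}.\tag{2}$$
We call the $g_i$ *units*, and write $U$ for the matrix with rows $u_i$. A *plain network* has all $\ell_i=0$. All parameters are trainable.

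**Definition 2.1** (Sharpness; Petzka et al., 2021; Zou et al., 2024). Let $H$ be the Hessian of $\widehat{\mathcal L}_S$ with respect to $w$. The sharpness is
$$\kappa=\|w\|^2\operatorname{tr}H=\|w\|^2\sum_{i=1}^m\|g_i\|_n^2 .\tag{3}$$
A *flattest interpolator* minimizes $\kappa$ among the networks of a given type and width with $\widehat{\mathcal L}_S=0$.

An invertible affine change of the input can be absorbed into $u_i$ and $\ell_i$ without changing $\kappa$. We are therefore free to choose coordinates.

**Definition 2.2** (Regularity). Let $\Lambda\ge2$. The pair $(\mathcal D_S,f^*)$ is *$\Lambda$-regular* if the following hold in some affine coordinates, with each $\theta_j$ scaled so that $\|a_j\|=1$.

1. $\mathcal D_S(\|x\|>\Lambda t)\le3e^{-t}$ for all $t\ge0$, and every orthogonal projection of $\mathcal D_S$ to dimension one or two has density at most $\Lambda$.
2. $\operatorname{dist}(\theta_i,\mathbb R\theta_j)\ge1/\Lambda$ for $i\ne j$.
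3. For each $j$, some probability measure $\mu_j\le\Lambda\mathcal D_S$ with a log-concave density gives mass at least $1/\Lambda$ to each side of the $j$-th kink.

For a finite mixture of log-concave domains, condition 1 holds with $\Lambda$ polynomial in $d$ and in bounds on their means, covariances and inverse covariances. Condition 3 then holds if each kink splits some domain of non-negligible weight. The definition also holds, for some finite $\Lambda$, for any bounded, compactly supported density that is bounded below near one point of each kink.

## 3 Main Results

We first treat flattest interpolators, then arbitrary networks, and then two specific cases. The proofs are in the appendices.

### 3.1 Exact OOD Generalization

**Theorem 3.1.** *Let $(\mathcal D_S,f^*)$ be $\Lambda$-regular, $0<\delta\le1/2$ and $n\ge(kd\Lambda/\delta)^{C_0}$. With probability at least $1-\delta$, the following holds for all widths $m\ge k$. Flattest interpolating residual networks exist, their sharpness $\kappa^*$ does not depend on $m$, and each of them satisfies*
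$$f(x)=f^*(x)\quad\text{for all }x\in\mathbb R^d .$$
*In particular, $\mathcal L_T(f)=0$ for every target $\mathcal D_T$.*

*Remark.* The sample size does not depend on $m$, on the $c_j$ or on $\ell^*$. The learner needs no target data and no domain labels. No single domain has to reveal the whole teacher.

**Corollary 3.2.** *Let $\mathcal D_S$ have a log-concave density, and scale each $z_j$ to have variance one.*

*(a) Suppose every kink meets the interior of the support. Let $\beta$ be the least source mass on a side of a kink, and let $\Delta=\min_{i\ne j}\min_t\|z_i-tz_j\|_{L^2(\mathcal D_S)}$, with $\Delta=1$ if $k=1$. Then Theorem 3.1 holds with $\Lambda=C\sqrt d+1/\beta+1/\Delta$.*

*(b) Otherwise, another teacher with the same kinks has the same source labels and differs from $f^*$ on an open halfspace. No learner can recover both.*

In case (b), suppose at least one kink meets the interior. Replace every other teacher unit by the affine function that it equals on the source. Part (a) applies to the resulting teacher, so this is the function that flat minima return.

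The proof constructs a dual certificate from second derivatives across the kinks, averaged over the source. These annihilate affine functions, so they respond only to units that bend near a kink of the teacher. The main difficulty is that $\kappa$ charges a unit only for its size on the sample. The response must be small relative to that size, even for a unit that fires on one point. Lemma B.3 provides this estimate.

### 3.2 Sharpness and Target Risk

Set $\Gamma=(kd\Lambda/\delta)\log n$. Norms below are taken in the coordinates of Definition 2.2.

**Theorem 3.3.** *On the event of Theorem 3.1, the number $\vartheta=1-\|\Pi f^*\|_n^2/\kappa^*$ is positive. Every residual network, of any width, satisfies for every target*
$$\mathcal L_T(f)\le\Gamma^{C}\,\mathbb E_{\mathcal D_T}\|\tilde x\|^2\left(\varepsilon^2+\frac{\|w\|^2\|U\|_F^2}{\vartheta}\left[\Big(1-\frac{\kappa^*}{\kappa}\Big)_++\frac{\varepsilon}{\sqrt{\kappa^*}}\right]\right),\tag{4}$$
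*where $\varepsilon=\|f-f^*\|_n$, and the positive part is $0$ when $\kappa\le\kappa^*$.*

*Remark.* The numbers $\varepsilon$, $\kappa^*$ and $\vartheta$ are determined by the training set and the network. Among interpolators with bounded weights, the target risk is at most linear in $\kappa-\kappa^*$. Unlike (1), the bound remains informative for disjoint domains.

**Corollary 3.4** (Label noise). *Fix a regular pair and $\delta$. Add independent centred Gaussian noise of fixed variance to the training labels, giving labels $y$. For large $n$, the following holds with probability at least $1-2\delta$. Let $f$ be any residual network for which*
$$\tfrac12\|f-y\|_n^2+n^{-1/4}\sqrt\kappa$$
*is no larger than for the flattest representation of $f^*$. Then, for all targets,*
$$\mathcal L_T(f)\le(1+\|w\|^2\|U\|_F^2)\;\mathbb E_{\mathcal D_T}\|\tilde x\|^2\;n^{-1/4+o(1)} .$$

The shortcut can be dropped under a condition on the orientation of the teacher's units.

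**Theorem 3.5** (Plain networks). *In the setting of Theorem 3.1, let $\ell^*=0$. Suppose some affine function $L_0$ satisfies, with norms in $L^2(\mathcal D_S)$,*
$$\|L_0\|_{L^2}\le1-\tfrac1\Lambda,\qquad \operatorname{sign}(c_j)\,\mathbb E_{\mathcal D_S}[L_0z_j]\ge\|\phi_{\theta_j}\|_{L^2}-\|\phi_{-\theta_j}\|_{L^2}+\tfrac1\Lambda\quad\text{for all }j.\tag{5}$$
*Then Theorems 3.1 and 3.3 hold for plain networks, with $\vartheta=1$.*

For $\Lambda$ large enough, (5) holds in two common settings.

- Each unit fires on its lighter side, $\|\phi_{\theta_j}\|_{L^2}<\|\phi_{-\theta_j}\|_{L^2}$. Take $L_0=0$.
- The source is symmetric, the teacher has no biases, and the $a_j$ are linearly independent. Take a small multiple of a linear $L$ with $\mathbb E[Lz_j]=\operatorname{sign}(c_j)$.

### 3.3 Case Study

**Example 3.6** (Flatness succeeds where the weight norm fails). *Let $(s,t)$ be uniform on $[-1,1]^2$, let the source input be $(s,\eta t)$ with $0<\eta\le1$, and let $f^*(x)=\max(x^{(1)}+x^{(2)},0)$. Let the target be uniform on $[-1,1]^2$.*

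*One sample size $n_0(\delta)$ gives flattest interpolators zero target risk, with probability at least $1-\delta$, for each $\eta$. In contrast, fix any $n$, and take interpolators whose squared parameter norm is within $\eta$ of the infimum over all widths. Almost surely, their target risk is at least $1/15-o(1)$ as $\eta\to0$.*

The norm ignores a feature that barely varies in the source, whereas $\kappa$ does not depend on the scale of the features. The proof is in Appendix E.

**Example 3.7** (The form of (4) is necessary). Let $\phi_u$ vanish on the source but not on the target. Add it to a flattest interpolator with outer weight $t$. The training loss stays zero, the sharpness becomes $\kappa^*(1+t^2/\|w\|^2)$, and the target risk is $\frac{t^2}{2}\mathbb E_{\mathcal D_T}\phi_u^2$. Letting $t\to0$ shows that the linear dependence on excess sharpness cannot be improved. Rescaling $u$ shows that some dependence on $U$ is needed as soon as $\kappa>\kappa^*$.

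## 4 Related Work

**Flatness.** Petzka et al. (2021) introduced relative flatness and related it to in-distribution generalization. Zou et al. (2024) and Walter et al. (2025) relate it to robustness near the training inputs. For the trace of the full Hessian, Ding et al. (2024) prove exact recovery in low-rank problems, including networks with quadratic activations. Vardhan et al. (2026) prove small in-distribution risk for flattest homogeneous networks, with Gaussian inputs and orthonormal teacher directions. Wen et al. (2023) and Liang et al. (2025) construct flat networks that memorize. To our knowledge, no earlier result shows that flat ReLU networks recover a general teacher outside the support of the source.

**Exact recovery.** Minimizing $\sqrt\kappa$ over rescalings of the units gives $\sum_i|w_i|\|g_i\|_n$. Penalties of this kind also arise from dropout (Arora et al., 2021) and from normalization layers. The closest work is Wang et al. (2022), who study the latter. For Gaussian inputs they recover one normalized unit when $n>2d$, and treat two units asymptotically. For more units they give deterministic isometry conditions. Theorem 3.5 proves finite-sample recovery for any number of units, without Gaussianity.

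For norm penalties, Akiyama and Suzuki (2021) recover orthogonal teachers with positive outer weights from uniform spherical inputs. Zhou et al. (2021) and Zhou and Ge (2024) treat separated teachers under the Gaussian population loss, using test functions and certificates. Del Grande et al. (2026) use certificates to study the sparsity of minimizers.

**Techniques.** The certificate method comes from sparse recovery of measures (de Castro and Gamboa, 2012; Candès and Fernandez-Granda, 2014). Detecting a ReLU unit by a second derivative is familiar from function-space theory (Ongie et al., 2020) and from extraction by queries (Carlini et al., 2020). The new steps are to realize such probes on a random sample from a log-concave source, and to control them relative to a degenerate, data-dependent penalty.

## 5 Conclusion

For two-layer ReLU models, minimizing last-layer sharpness on the source alone determines the correct function on every target, and excess sharpness bounds the target risk.

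The results have limits. The exponent $C_0$ is large and has not been optimized. We describe minimizers and near-minimizers, but give no efficient algorithm for finding them. Finally, one hidden layer is the natural scope of this measure. With a further residual layer, any interpolator can be written with a single last-layer feature. It then attains the Cauchy–Schwarz minimum $\kappa=\|f^*\|_n^2$, so deeper results must also measure sharpness in earlier layers.

## A Notations and Definitions

### A.1 Conventions

We work in the coordinates of Definition 2.2, and write $P=\mathcal D_S$ and $P_n$ for the empirical measure. In Appendices A–D, both $X\lesssim Y$ and $X=O(Y)$ mean $|X|\le\Gamma^CY$ for an absolute exponent $C$.

There are two small parameters, $r=\Gamma^{-C_1}$ and $h=\Gamma^{-C_2}$, chosen in this order. Every smallness requirement on $r$ involves only exponents independent of $C_1$ and $C_2$. No implicit exponent depends on $C_2$. We may therefore assume that each quantity $O(\sqrt h)$ below is smaller than each quantity $\gtrsim1$. Finally, we take $C_0$ so large that $n\ge h^{-20}$. This is possible because $n^{1/(40C_2)}$ then exceeds both $kd\Lambda/\delta$ and $\log n$.

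Conditions 1 and 3 and Markov's inequality give $\|\theta_j\|\lesssim1$. Let $V_j=(a_j,0)^\perp\subset\mathbb R^{d+1}$. Each $u$ decomposes uniquely as
$$u=\alpha_j(u)\theta_j+v_j(u),\qquad \alpha_j(u)=u\cdot(a_j,0),\quad v_j(u)\in V_j .$$
Both maps are linear with norm $\lesssim1$. Put $r_j(u)=\|v_j(u)\|/|\alpha_j(u)|$, with $r_j(u)=\infty$ if $\alpha_j(u)=0$. Condition 2 gives $\|v_j(\theta_i)\|\ge1/\Lambda$ for $i\ne j$. On the *fibre* $x=x_0+ta_j$ through a point $x_0$ of the $j$-th kink,
$$z_j(x)=t,\qquad u\cdot\tilde x=\alpha_j(u)\,t+v_j(u)\cdot\tilde x_0 .$$
We also set $N(u)=\|\phi_u-\Pi\phi_u\|_n$. Since $\phi_u-\phi_{-u}$ is affine, $N$ is even.

### A.2 Standard facts

**(F1)** (Lovász and Vempala, 2007, Section 5.) An isotropic log-concave density $\pi$ on $\mathbb R^d$ satisfies $\pi\ge e^{-Cd}\sup\pi$ on the ball of radius $c$ about the origin. Its marginals are log-concave, and those of dimension one or two are bounded by $C$. It gives mass at most $e^{1-t}$ to $\{\|x\|>t\sqrt d\}$.

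**(F2)** (Vapnik–Chervonenkis inequality.) For a fixed bounded $W$, with probability at least $1-\delta'$,
$$|\langle W,1_A\rangle-\mathbb E_P[W1_A]|\le C\|W\|_\infty\sqrt{(d\log n+\log(1/\delta'))/n}$$
for all Boolean combinations $A$ of three halfspaces.

**(F3)** (Daniels, 1945.) If $F_n$ is the empirical distribution function of a sample from $F$, then $F_n\le F/\delta'$ everywhere with probability at least $1-\delta'$.

We also need two slab bounds. For $1\le\rho\lesssim1$, $i\ne j$ and $0<t\le h$,
$$P(|u\cdot\tilde x|\le s,\ \|\tilde x\|\le\rho)\lesssim s/\|u\|,\tag{6}$$
$$P(|z_i|\le h,\ |z_j|\le t,\ \|\tilde x\|\le\rho)\lesssim ht.\tag{7}$$

For (6), write $u=(a,b)$ and assume $s\le\|u\|/2$, the other case being trivial. If the event is nonempty, then $|b|\le\|u\|/2+\rho\|a\|$, so $\|a\|\gtrsim\|u\|$. Now use the one-dimensional density bound.

On the event in (7), $|v_j(\theta_i)\cdot\tilde x|\le2h$. If this event is nonempty, the same argument shows that the linear part of $v_j(\theta_i)$ has norm $\gtrsim1$. That part is orthogonal to $a_j$, so the two-dimensional density bound applies.

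## B Probes Across the Kinks

### B.1 Tubes in the source

**Lemma B.1.** *There are $\tau\gtrsim1$, $\rho\lesssim1$ and probability measures $\nu_j$ on the kinks such that, for $X\sim\nu_j$:*

*(a) $\mathbb E\int_{-\tau}^{\tau}G(X+ta_j)\,dt\lesssim\mathbb E_PG$ for all measurable $G\ge0$.*

*(b) Almost surely, every $x=X+ta_j$ with $|t|\le\tau$ has $\|\tilde x\|\le\rho$.*

*(c) $\Pr(|v\cdot\tilde X|\le s)\lesssim s/\|v\|$ for $v\in V_j$. In particular, $|v\cdot\tilde X|\gtrsim\|v\|$ with probability at least $1/2$.*

*(d) Almost surely, $|z_i(X)|>2h$ for all $i\ne j$.*

*Proof.* Let $\pi$ be the density of $\mu_j$ and $\bar x$ its mean. Since $\mu_j\le\Lambda P$, its second moment is $\lesssim1$ and its one-dimensional marginals have density at most $\Lambda^2$. Its variance in every direction is therefore $\gtrsim1$. By (F1), $\pi\ge e^{-Cd}\sup\pi$ on a ball about $\bar x$ of radius $r_0$, where $1\lesssim r_0\le1$.

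Let $\bar\pi(s)=\int_{z_j=s}\pi$, and suppose $|s|\le1/(2\Lambda^3)$. Each side of $\{z_j=s\}$ has mass at least $1/(2\Lambda)$. By Markov's inequality, mass at least $1/(4\Lambda)$ on each side lies at distance $\lesssim1$. Thus $\bar\pi\gtrsim1$ somewhere on each side of $s$, and log-concavity gives $\bar\pi(s)\gtrsim1$.

Choose $\lambda\gtrsim1$ with $\lambda\le1/(2d)$ and $2\lambda|z_j(\bar x)|\le1/(2\Lambda^3)$. The map $\Phi(x)=(1-\lambda)x+\lambda\bar x$ sends the hyperplane $\{z_j=s\}$, for $s=-\lambda z_j(\bar x)/(1-\lambda)$, onto the kink. It multiplies area by $(1-\lambda)^{d-1}\ge1/2$. For $|t|\le\tau:=\lambda r_0$,
$$\pi(\Phi(x)+ta_j)\ge\pi(x)^{1-\lambda}\,\pi(\bar x+ta_j/\lambda)^\lambda\ge e^{-C}\pi(x).$$
Let $\nu_j$ be the image under $\Phi$ of the density $\pi/\bar\pi(s)$ on $\{z_j=s\}$. Then
$$\Lambda\,\mathbb E_PG\ge\mathbb E_{\mu_j}G\ge\tfrac12e^{-C}\,\bar\pi(s)\;\mathbb E\int_{-\tau}^\tau G(X+ta_j)\,dt ,$$
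which is (a). We use the smallest $\tau$ over $j$.

Taking $G=\|\tilde x\|^2$ gives $\mathbb E\|\tilde X\|^2\lesssim1$. Conditioning on a ball of probability at least $1/2$ gives (b). Since $v\cdot\tilde x$ is constant on fibres for $v\in V_j$, (a) and (6) give (c). By (c), the event in (d) fails with probability $O(h)$. Conditioning on that event changes the constants by at most a factor of two. ∎

Consider the measure $G\mapsto\mathbb E\int_{-h}^hG(X+ta_j)\,dt$. By Lemma B.1 it has a density $\omega_j$ with respect to $P$, with $0\le\omega_j\lesssim1$. We choose $\omega_j$ to vanish unless $\|\tilde x\|\le\rho$, $|z_j|\le h$ and $|z_i|>h$ for all $i\ne j$.

Let $\psi(s)=(1-s^2)^2$ on $[-1,1]$ and $\psi=0$ elsewhere, and let $\chi(s)=-s\psi(s)$. The *probes* are
$$Q_j=h^{-2}\,\omega_j\,\psi''(z_j/h),\qquad J_{j,\xi}=h^{-1}\,\omega_j\,\chi''(z_j/h)\,(\xi\cdot\tilde x),\quad\xi\in V_j .$$
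Let $Z(t)$ be $\psi(t/h)$ or $\chi(t/h)$. Integration by parts gives, for $\alpha,b\in\mathbb R$,
$$\begin{gathered}\int Z''(t)(\alpha t+b)\,dt=0,\qquad \int_0^\infty Z''(t)(\alpha t+b)\,dt=\alpha Z(0)-bZ'(0),\\ \int Z''(t)\max(\alpha t+b,0)\,dt=|\alpha|\,Z(-b/\alpha)\quad(\alpha\ne0).\end{gathered}\tag{8}$$

Write $g_{j,u}=1\{z_j>0\}\,u\cdot\tilde x$. By (8) and Lemma B.1(d), the probes of index $j$ are orthogonal in $L^2(P)$ to affine functions and to $g_{i,u}$ for $i\ne j$. Moreover,
$$\mathbb E_P[Q_jg_{j,u}]=\alpha_j(u),\qquad \mathbb E_P[J_{j,\xi}\,g_{j,u}]=\mathbb E[(\xi\cdot\tilde X)(v_j(u)\cdot\tilde X)].\tag{9}$$

### B.2 The sample event

Let $\mathcal W$ consist of the constant $1$, the $Q_j$, and the $J_{j,\xi}$ with $\xi$ in a fixed orthonormal basis of $V_j$. After enlarging $\rho\lesssim1$, each of the following holds with probability at least $1-\delta/4$.

- **(S1)** $\|\tilde x_l\|\le\rho$ for all $l$. This follows from the tail bound in condition 1.
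- **(S2)** The deviation in (F2) is $O(h^8)$ for all $W\in\mathcal W$. This follows from $\|W\|_\infty\lesssim h^{-2}$ and $n\ge h^{-20}$.
- **(S3)** $P_n(|z_i|\le h,\ |z_j|\le t,\ \|\tilde x\|\le\rho)\lesssim ht$ for all $i\ne j$ and $0<t\le h$. To see this, take the variable equal to $|z_j|$ on $\{|z_i|\le h,\|\tilde x\|\le\rho\}$ and to $1$ elsewhere, and apply (F3) and (7).

We assume (S1)–(S3) from now on. The remaining $\delta/4$ is used for Theorem 3.5.

Let $g=\ell+1_A\ell'$, with $\ell,\ell'$ affine and $A$ a halfspace, and let $g^T=\max(-T,\min(T,g))$. The sets $\{g>s\}$ and $\{g<-s\}$ are covered by (S2). Integrating over $s\in[0,T]$ gives, for $W\in\mathcal W$,
$$\langle W,g^T\rangle=\mathbb E_P[Wg^T]+O(Th^8),\qquad\|g^T\|_n^2=\mathbb E_P(g^T)^2+O(T^2h^8).\tag{10}$$
For $u=\theta_j+v$, comparing the signs of $z_j$ and $u\cdot\tilde x$ shows that on the sample
$$\phi_u=g_{j,u}+R,\qquad 0\le R\le\rho\|v\|\;1\{|z_j|\le\rho\|v\|\}.\tag{11}$$

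**Lemma B.2.** *(a) $\|\ell+g_{j,u}\|_n\gtrsim\|\ell\|+\|u\|$ for all affine $\ell$ and all $u$.*

*(b) If $r$ is small enough, the following holds for $u=\theta_j+v$ with $v\in V_j$ and $\|v\|\le r$. We have $N(u)\gtrsim1$, and the $\|\cdot\|_n$-distance from $\phi_u$ to the span of $\phi_{\theta_j}$ and the affine functions is $\gtrsim\|v\|$.*

*Proof.* (a) Normalize $\|\ell\|+\|u\|=1$, so that $g=\ell+g_{j,u}$ is bounded by $\rho$ on the tube of Lemma B.1. On each half of the tube $g$ is affine, and on one half its coefficient norm is at least $1/3$. We have $\int_0^\tau(\alpha t+b)^2dt\gtrsim\alpha^2+b^2$, and likewise on $[-\tau,0]$. Lemma B.1(a,c) therefore gives $\mathbb E_P(g^\rho)^2\gtrsim1$. Now apply (10).

(b) By (a), $N(\theta_j)\gtrsim1$, and $N(u)\ge N(\theta_j)-\rho r$. For any real $t$ and affine $\ell$,
$$\phi_u-t\phi_{\theta_j}-\ell=g_{j,(1-t)\theta_j+v}-\ell+R .$$
By (a), the first two terms together have norm $\gtrsim\|(1-t)\theta_j+v\|\gtrsim\|v\|$. By (11) and (S2), $\|R\|_n^2\le\rho^2\|v\|^2(2\Lambda\rho r+O(h^8))$. This is negligible for small $r$. ∎

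### B.3 The relative response of a probe

**Lemma B.3.** *For every $u$, every affine $\ell$ and $g=\phi_u+\ell$,*
$$|\langle Q_j,g\rangle|\lesssim\Big(\sqrt{h/r_j(u)}+h\Big)\|g\|_n,\qquad|\langle J_{j,\xi},g\rangle|\lesssim h\,\|\xi\|\,\|g\|_n .$$
*The first bound is asserted when $r_j(u)>0$.*

*Proof.* We may assume that $\|g\|_n=1$ and that $\xi$ is a basis vector. Let $W$ be the probe and $T=h^{-3}$. Since $|g-g^T|\le g^2/T$, equation (10) gives
$$\langle W,g\rangle=\mathbb E_P[Wg^T]+O(h),\qquad\mathbb E_P(g^T)^2\lesssim1 .$$
By Lemma B.1(a), the fibre energy $I(X)=\int_{-\tau}^\tau g^T(X+ta_j)^2\,dt$ has mean $\lesssim1$. On each fibre, $g$ is continuous and piecewise affine with at most one breakpoint. We bound $\mathbb E_P[Wg^T]$ fibre by fibre.

*Fibres with $|g|>T$ at some $t_0\in[-\tau/2,\tau/2]$.* The function $g$ is affine on an interval of length $\tau/2$ with endpoint $t_0$. It satisfies $|g|\ge T/2$ on at least a third of that interval, so $I\gtrsim T^2$. These fibres have probability $\lesssim T^{-2}$, and each contributes $O(T/h)$. Their total contribution is $O(h^2)$.

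*The other fibres.* Here $g^T=g$ on $[-\tau/2,\tau/2]$. Put $\alpha=\alpha_j(u)$ and $v=v_j(u)$. By (8), a fibre contributes only if $|v\cdot\tilde X|<h|\alpha|$. Its contribution is then at most $|\alpha|$ for $Q_j$, and $O(h|\alpha|)$ for $J_{j,\xi}$.

On a contributing fibre, the slope of $g$ jumps by $|\alpha|$ inside $[-h,h]$. One piece therefore has slope at least $|\alpha|/2$ in absolute value over a length $\tau/4$, which gives $I\gtrsim\alpha^2$. Let $p_0$ be the probability of the contributing fibres. Then $p_0\alpha^2\lesssim1$, and $p_0\lesssim\min(1,h/r_j(u))$ by Lemma B.1(c). Hence
$$p_0|\alpha|=\sqrt{p_0}\,\sqrt{p_0\alpha^2}\lesssim\min\Big(1,\sqrt{h/r_j(u)}\Big),$$
which gives both bounds. ∎

## C The Certificate

**Proposition C.1.** *Let $s_j\in\{\pm1\}$. Let $e_j$ be functions on the sample with $\|e_j\|_\infty\lesssim1$ and $N_j:=\langle e_j,\phi_{\theta_j}\rangle\gtrsim1$, with exponents independent of $C_1$. If $r$ is small enough, there is a function $q$ on the sample, orthogonal to affine functions and with $\|q\|_n\lesssim h^{-2}$, such that:*

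*(a) $s_j\langle q,\phi_{\theta_j}\rangle=N_j$ for all $j$.*

*(b) If $u=\theta_j+v$ with $v\in V_j$ and $\|v\|\le r$, then*
$$-O(\sqrt h)\le s_j\langle q,\phi_u\rangle\le\langle e_j,\phi_u\rangle+O(h)\|v\|^2 .$$

*(c) If $r_j(u)>r$ for all $j$, then $|\langle q,\phi_u\rangle|\lesssim\sqrt h\,N(u)$.*

*Proof.* **Step 1: construction.** Let $M=1+\max_j\|e_j\|_\infty$ and
$$q_0=-M\sum_js_j\,1\{|z_j|\le h\}.$$
By (S2), $P_n(|z_j|\le h)\lesssim h$. Hence $\langle|q_0|,1\rangle\lesssim h$ and $\|q_0\|_n\lesssim\sqrt h$. We look for
$$q=q_0+L+\sum_j(\beta_jQ_j+J_{j,\xi_j}),\qquad L\text{ affine},\quad\beta_j\in\mathbb R,\quad\xi_j\in V_j,$$
satisfying
$$\langle q,\ell\rangle=0\ \text{ for all affine }\ell,\qquad\langle s_jq-e_j,\,g_{j,u}\rangle=0\ \text{ for all }j,u.\tag{12}$$
This is a square linear system of size $(k+1)(d+1)$.

Replace every inner product involving a probe by its population value. By (10), this changes the matrix by $O(h^8)$. By (9) and the orthogonality relations before it, the new matrix is block triangular with entries $O(1)$. Its diagonal blocks are the empirical Gram matrix of affine functions, scalars $\pm1$, and the forms $\pm\mathbb E[(\xi\cdot\tilde X)(v\cdot\tilde X)]$ on the $V_j$. Their inverses have norm $\lesssim1$, by Lemmas B.2(a) and B.1(c).

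The only off-diagonal blocks are those multiplying $L$, so the whole inverse has norm $\lesssim1$. Solving first for $L$, and then for the other unknowns, gives
$$\|L\|\lesssim h,\qquad s_j\beta_j=N_j+O(h),\qquad\|\xi_j\|\lesssim1 .$$
A perturbation of size $O(h^8)$ preserves solvability and these bounds. So (12) has such a solution, and $\|q\|_n\lesssim h^{-2}$. Taking $u=\theta_j$ in (12) gives (a).

**Step 2: units far from the teacher.** Let $g=\phi_u-\Pi\phi_u$. Then $\langle q,\phi_u\rangle=\langle q,g\rangle$ and $\|g\|_n=N(u)$. Apply Cauchy–Schwarz to $q_0+L$ and Lemma B.3 to the probes. This gives (c).

**Step 3: units at intermediate distance.** Let $u=\theta_j+v$ as in (b). For small $r$, condition 2 gives $r_i(u)\gtrsim1$ for $i\ne j$. Apply (8) and (10) to $Q_j$, Lemma B.3 to all other probes, and Cauchy–Schwarz to $q_0+L$. The result is
$$s_j\langle q,\phi_u\rangle=N_j\,\mathbb E\,\psi(v\cdot\tilde X/h)+O(\sqrt h).\tag{13}$$
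Since $\psi\ge0$, this proves the lower bound in (b).

Suppose $\|v\|\ge h/(2\rho)$. We have $1-\psi(s)\ge\min(1,s^2)$, so Lemma B.1(c) gives $\mathbb E\psi(v\cdot\tilde X/h)\le1-\gamma_0$, with $\gamma_0\gtrsim1$ independent of $r$ and $h$. Also $\langle e_j,\phi_u\rangle\ge N_j-M\rho r$. If $r\le\gamma_0N_j/(2M\rho)$, then (13) is at most $\langle e_j,\phi_u\rangle$.

**Step 4: units close to the teacher.** Suppose $\|v\|<h/(2\rho)$. By (11) and (12),
$$\langle s_jq-e_j,\phi_u\rangle=\langle s_jq-e_j,R\rangle,$$
where $R\ge0$ is supported on $\{|z_j|\le h/2\}$. On this set the probes of index $i\ne j$ vanish. There we also have $\psi''(z_j/h)\le-1$, so
$$s_j(\beta_jQ_j+J_{j,\xi_j})\le\omega_j\big(-s_j\beta_jh^{-2}+O(h^{-1})\big)\le0 .$$
Finally, $s_jL-e_j\le M$ on the sample, and this is cancelled by the $j$-th term of $s_jq_0$. Therefore
$$s_jq-e_j\le M\sum_{i\ne j}1\{|z_i|\le h\}$$
wherever $R\ne0$. By (11) and (S3), $\langle s_jq-e_j,R\rangle\le O(h)\|v\|^2$. This completes (b). ∎

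## D Proof to the Main Results

Let $D(u)=\min_j\operatorname{dist}(u,\mathbb R\theta_j)/\|u\|\in[0,1]$, with $D(0)=0$. For $v\in V_j$ we have $\|\theta_j+v\|\ge1$, so $D(\theta_j+v)\le\|v\|$.

For each architecture, we exhibit a width-$k$ representation of $f^*$ and call its sharpness $\kappa^*$. We then construct $p$, with $\|p\|_n\lesssim h^{-2}$, and $\gamma\gtrsim1$, with $\gamma\le1/2$, such that
$$\langle p,f^*\rangle=\sqrt{\kappa^*},\qquad\langle p,g\rangle^2\le\big(1-\gamma\vartheta D(u)^2\big)\|g\|_n^2\tag{14}$$
for every admissible unit $g$ with ReLU part $\phi_u$. Section D.3 derives the theorems from (14). Unless stated otherwise, $s_j=\operatorname{sign}(c_j)$.

### D.1 Residual networks

Take $e_j=(\phi_{\theta_j}-\Pi\phi_{\theta_j})/N(\theta_j)$. By Lemma B.2(a), $N_j=N(\theta_j)\gtrsim1$ and $\|\Pi\phi_{\theta_j}\|\lesssim1$. So Proposition C.1 applies.

Let $u=\theta_j+v$ as in part (b) of that proposition. The unit vector $e_j$ is orthogonal to affine functions and lies in the span appearing in Lemma B.2(b). That lemma gives
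$$\langle e_j,\phi_u\rangle^2\le N(u)^2-\gamma_1\|v\|^2,\qquad\gamma_1\gtrsim1 .$$
Since $1\lesssim N(u)\lesssim1$, this gap absorbs the error $O(h)\|v\|^2$ in (b). The lower bound in (b) is at least $-N(u)/2$.

Both $N(u)$ and $\langle q,\phi_u\rangle$ are even and positively homogeneous in $u$. The estimate therefore extends to every $u$ with $r_j(u)\le r$ for some $j$, and part (c) covers all other $u$. For some $\gamma\gtrsim1$ we obtain
$$\langle q,\phi_u\rangle^2\le\big(1-\gamma D(u)^2\big)N(u)^2\quad\text{for all }u .$$

Put
$$A=\sum_j|c_j|N_j,\qquad\kappa^*=A^2+\|\Pi f^*\|_n^2,\qquad p=\frac{Aq+\Pi f^*}{\sqrt{\kappa^*}} .$$
Then $\vartheta=A^2/\kappa^*>0$. Part (a) gives $\langle q,f^*\rangle=A$, so $\langle p,f^*\rangle=\sqrt{\kappa^*}$. For a unit $g=\phi_u+\ell$ we have $\|g\|_n^2=N(u)^2+\|\Pi g\|_n^2$, and
$$\sqrt{\kappa^*}\,|\langle p,g\rangle|\le A\sqrt{1-\gamma D(u)^2}\,N(u)+\|\Pi f^*\|_n\|\Pi g\|_n\le\sqrt{\kappa^*-\gamma A^2D(u)^2}\;\|g\|_n .$$
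This is (14).

For the representation, regard $e_j$ as a function on $\mathbb R^d$ and take
$$w_j=s_j\sqrt{|c_j|N_j},\qquad g_j=\sqrt{|c_j|N_j}\,\big(e_j+s_j\Pi f^*/A\big).$$
Then $\sum_jw_jg_j=f^*$ on $\mathbb R^d$, $\|w\|^2=A$ and $\sum_j\|g_j\|_n^2=\kappa^*/A$. The sharpness is $\kappa^*$.

### D.2 Plain networks

By (6), $\|L_0\|\lesssim1$. By Chebyshev's inequality, with probability at least $1-\delta/4$, (5) holds for the empirical measure with $1/(2\Lambda)$ in place of $1/\Lambda$.

Take $e_j=\phi_{\theta_j}/\|\phi_{\theta_j}\|_n-s_jL_0$. Then $N_j\ge\|\phi_{\theta_j}\|_n/(2\Lambda)\gtrsim1$, so Proposition C.1 applies. Let $p=q+L_0$. By (a),
$$\langle p,f^*\rangle=\sum_j|c_j|\,\|\phi_{\theta_j}\|_n=:\sqrt{\kappa^*}.$$
Rescaling the teacher's units so that $|w_j|=\|g_j\|_n$ gives sharpness $\kappa^*$.

Let $u=\theta_j+v$ as in (b). Part (b) and Lemma B.2(b) give
$$s_j\langle p,\phi_u\rangle\le\|\phi_u\|_n-\gamma_2\|v\|^2,\qquad\gamma_2\gtrsim1 .$$
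Since $\phi_{-u}=\phi_u-u\cdot\tilde x$, the empirical form of (5) gives, for small $r$,
$$s_j\langle p,\phi_{-u}\rangle\le\|\phi_u\|_n-s_j\langle L_0,u\cdot\tilde x\rangle\le\|\phi_{-u}\|_n-\tfrac1{2\Lambda}+3\rho r\le\|\phi_{-u}\|_n-\tfrac1{4\Lambda}.$$
In the other direction, $\|\phi_{\pm u}\|_n\ge N(u)\gtrsim1$, so
$$s_j\langle p,\phi_{\pm u}\rangle\ge-O(\sqrt h)-\|L_0\|_n\|\phi_{\pm u}\|_n\ge-\big(1-\tfrac1{4\Lambda}\big)\|\phi_{\pm u}\|_n .$$
If $r_j(u)>r$ for all $j$, part (c) gives $|\langle p,\phi_u\rangle|\le(1-\frac1{4\Lambda})\|\phi_u\|_n$. By homogeneity, these bounds prove (14) with $\vartheta=1$.

### D.3 Proof to Theorems 3.1, 3.3 and 3.5

Take any network, and set $\bar D^2=\sum_iw_i^2D(u_i)^2/\|w\|^2$, with $\bar D=0$ if $w=0$. By (14) and Cauchy–Schwarz,
$$\kappa^*-2\|p\|_n\,\varepsilon\sqrt{\kappa^*}\ \le\ \langle p,f\rangle^2\ \le\ \kappa\,(1-\gamma\vartheta\bar D^2).\tag{15}$$
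Replace $\kappa$ by $\max(\kappa,\kappa^*)$ on the right and rearrange:
$$\gamma\vartheta\bar D^2\le\Big(1-\frac{\kappa^*}\kappa\Big)_++\frac{2\|p\|_n\,\varepsilon}{\sqrt{\kappa^*}} .\tag{16}$$

Obtain $\hat f$ from $f$ by projecting each $u_i$ onto the nearest line $\mathbb R\theta_j$. For all $x$,
$$|f(x)-\hat f(x)|\le\sum_i|w_i|\,D(u_i)\,\|u_i\|\,\|\tilde x\|\le\bar D\,\|w\|\,\|U\|_F\,\|\tilde x\| .$$
Since $\phi_{-\theta_j}=\phi_{\theta_j}-z_j$, we can write $\hat f-f^*=\sum_jc_j'\phi_{\theta_j}+\ell'$ with $\ell'$ affine.

Apply Proposition C.1 with the $e_j$ of Section D.1 and the signs of the $c_j'$. Part (a) gives $\sum_j|c_j'|\lesssim h^{-2}\|\hat f-f^*\|_n$. Lemma B.2(a) then gives the same bound for $\|\ell'\|$. As $\|\hat f-f^*\|_n\le\varepsilon+\rho\bar D\|w\|\|U\|_F$, we conclude that
$$|f(x)-f^*(x)|\lesssim h^{-2}\big(\varepsilon+\bar D\,\|w\|\,\|U\|_F\big)\|\tilde x\|\quad\text{for all }x\in\mathbb R^d.\tag{17}$$

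For an interpolator, $\varepsilon=0$ and (15) gives $\kappa\ge\kappa^*$. Padding the representation of $f^*$ with zero units attains $\kappa^*$ at every width $m\ge k$. Any minimizer has $\bar D=0$ by (15), and so equals $f^*$ everywhere by (17).

For an arbitrary network, square (17), insert (16) and integrate over $\mathcal D_T$. Since $1/h$ is a fixed power of $\Gamma$, this gives (4). ∎

### D.4 Proof to the corollaries

*Corollary 3.2.* For (a), put $\mathcal D_S$ in isotropic position. Condition 1 follows from (F1). In this position $\|u\|=\|u\cdot\tilde x\|_{L^2}$, which gives condition 2. Condition 3 holds with $\mu_j=\mathcal D_S$.

For (b), the support is convex, so for some $j$ one of $\phi_{\pm\theta_j}$ vanishes on it. Add a small nonzero multiple of that function to $f^*$. ∎

*Corollary 3.4.* Let $\zeta=y-f^*$ be the noise. On the sample, every unit lies in one of at most $(n+1)^{d+1}$ subspaces of dimension at most $2d+2$, one for each activation pattern. Gaussian concentration and a union bound show that, with probability at least $1-\delta$,
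$$|\langle\zeta,g\rangle|\le\lambda_0\|g\|_n\ \text{ for all units }g,\qquad\lambda_0=n^{-1/2+o(1)} .$$
Hence $|\langle\zeta,f\rangle|\le\lambda_0\sqrt\kappa$ for every network.

Let $\lambda=n^{-1/4}$, which exceeds $2\lambda_0$ for large $n$. Comparing the two objective values gives
$$\tfrac12\varepsilon^2+(\lambda-\lambda_0)\big(\sqrt\kappa-\sqrt{\kappa^*}\big)\le2\lambda_0\sqrt{\kappa^*}.$$
Thus $(1-\kappa^*/\kappa)_+\le8\lambda_0/\lambda$. Also $\sqrt\kappa\ge\langle p,f\rangle\ge\sqrt{\kappa^*}-\|p\|_n\varepsilon$, so
$$\varepsilon^2\le2\lambda\|p\|_n\,\varepsilon+4\lambda_0\sqrt{\kappa^*}.$$
By Section D.1, the numbers $\|p\|_n$, $\kappa^*$, $1/\kappa^*$ and $1/\vartheta$ are at most $n^{o(1)}$. So $\varepsilon$ and $(1-\kappa^*/\kappa)_+$ are at most $n^{-1/4+o(1)}$, and (4) gives the claim. ∎

## E Case Study

*Proof to Example 3.6.* In the coordinates $(s,t)$, the pair is $\Lambda$-regular with an absolute $\Lambda$ for every $\eta\in(0,1]$. Theorem 3.1 gives the first claim.

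For the second, fix the sample $(s_l,t_l)_{l\le n}$. The $s_l$ are almost surely distinct. Constants in $O(\cdot)$ may now depend on this sample, but not on $\eta$.

For $y\in\mathbb R^n$, let $\mathcal R(y)$ be the infimum of the squared parameter norm over networks that ignore $x^{(2)}$ and take the values $y$ on the sample. It is finite. It is subadditive, by concatenating units. It is absolutely homogeneous, by scaling both layers. Hence $\mathcal R$ is a seminorm, and so is Lipschitz.

Let $y$ be the labels, and let $E$ be the squared norm of an interpolator as in the example. Then $E\le\mathcal R(y)+\eta$, and comparison with the teacher gives $E\le4$. Let $b$ be the norm of all its weights on $x^{(2)}$. Deleting these weights changes the output by at most $2\sqrt2\,b\,|x^{(2)}|$, which is $O(\eta)$ on the sample. Therefore
$$\mathcal R(y)-O(\eta)\le E-b^2\le\mathcal R(y)+\eta-b^2,$$
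and $b\to0$. On the target, the network is thus uniformly within $o(1)$ of a function of $x^{(1)}$ alone. Its risk is at least
$$\tfrac12\,\mathbb E\operatorname{Var}\big(f^*\mid x^{(1)}\big)-o(1)=\frac14\int_0^2\Big(\frac{a^3}6-\frac{a^4}{16}\Big)da-o(1)=\frac1{15}-o(1).\qquad∎$$
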